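# Tight Bounds on Adaptive Queries for Inferring Node Thresholds on Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptive queries are needed to infer all node thresholds of a synchronous dynamical system on a known network. Adiga et al. (2022) showed that stars need logarithmically many queries and cliques need linearly many, and they examined random networks experimentally. We determine the answer for random networks up to constant factors. Our results cover random $d$-regular graphs with $3\le d\le (n-1)/2$ and Erdős–Rényi graphs with expected degree $20\ln n\le d\le (n-1)/2$. With high probability over the graph, the optimal number of queries against worst-case thresholds is $\Theta(\sqrt{d/\log d})$. In particular, it is $\Theta(\sqrt{n/\log n})$ for almost every graph on $n$ nodes. The lower bound also holds for nearly regular spectral expanders of large degree, for randomized algorithms, and when each query returns a whole trajectory. If the thresholds are confined to a fixed central fraction of their range and $d$ is large, the optimum becomes $\Theta(d^{1/3}\log d)$. Our upper bounds count queries; we do not show that these queries can be computed efficiently.

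**Keywords:** Graph dynamical systems, threshold functions, adaptive queries, random graphs, lower and upper bounds

## 1. Introduction

### 1.1 Threshold systems and active querying

In a threshold model of contagion, an agent becomes active when enough members of its neighborhood are active. Adiga et al. (2022) study how to recover these thresholds by experiment. A query specifies the states of all the nodes, and the system returns their states one step later. In the **batch** mode, the queries are fixed in advance. In the **adaptive** mode, they may depend on earlier responses.

A single threshold can be found by binary search. The difficulty is that overlapping neighborhoods make the searches of different nodes interfere. Adiga et al. show that $\Theta(\log n)$ adaptive queries are optimal for a star on $n$ nodes, while a clique requires $n+1$.

### 1.2 Motivation for studying random networks

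Neither example indicates how much adaptivity can achieve on a typical network. Adiga et al. explore this experimentally in their Section 7. They ask how the number of queries depends on the density of the network and on the range of the thresholds. The range is controlled by a parameter $\theta$, with $\theta=1$ allowing every value. On random $d$-regular graphs, their heuristic uses anywhere from about $\log d$ to about $n$ queries.

The theory in that paper leaves a similar gap for these graphs. Counting gives a lower bound of $\Omega(\log d)$, and their Theorem 13 gives an upper bound of $O(d(\log d)^{2.5})$. We close this gap.

### 1.3 Summary of Results

A **random network** is either a uniformly random $d$-regular graph with $3\le d\le(n-1)/2$, or the Erdős–Rényi graph $G(n,p)$ with $p=d/(n-1)$ and $20\ln n\le d\le (n-1)/2$. Statements about random networks hold with probability tending to 1 as $n\to\infty$ (w.h.p.). The thresholds are worst-case and may depend on the graph.

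**(a) A lower bound for expanders.** Suppose $d$ is large, all closed neighborhoods have size between $d/2$ and $2d$, and the adjacency matrix is within $O(\sqrt d)$ of the constant matrix with entries $d/n$ in operator norm. Then $\Omega(\sqrt{d/\log d})$ queries are necessary, even for randomized algorithms that observe whole trajectories (Theorem 4).

**(b) A matching upper bound.** On random networks, $O(\sqrt{d/\log d})$ queries in $O(\log d)$ batches suffice (Theorem 12). A single batch needs $\Omega(d)$ queries, since it must give each node every possible number of active inputs. Adaptivity therefore gives a roughly quadratic saving on these networks, and no larger saving is possible.

**(c) The effect of the threshold range.** For fixed $0<\theta<1$ and $d$ large in terms of $\theta$, the optimum on random networks is $\Theta(d^{1/3}\log d)$ (Theorems 5 and 13).

The hardest thresholds are of order $\sqrt{d/\log d}$. Informally, suppose the thresholds are spread over $\{1,\dots,t\}$. A query meets about $n/t$ of them by chance. A useful query has only about $nt/d$ ones, so choosing it carefully supplies about $(nt/d)\log d$ bits of control. These two quantities are equal at $t=\sqrt{d/\log d}$.

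### 1.4 Related Work

The closest work is Adiga et al. (2022). Later papers study unknown networks, using active queries (Rosenkrantz et al., 2022) or passive samples (Qiu et al., 2024; Chistikov et al., 2026). We know of no published determination of the adaptive query complexity on random graphs.

Several of our techniques have precedents. Sampling at varying densities, combined with the Local Lemma, appears in Adiga et al. (2022). Treating sparse and dense queries separately in a lower bound is in the spirit of Alon et al. (1991).

Prescribing many scores at once is a discrepancy problem. Altschuler and Niles-Weed (2021) use the second moment method for the discrepancy of random matrices, and Borst et al. (2022) study hitting a given target vector. We need to hit only some coordinates, but for all row sets and targets simultaneously. To achieve this, we use Frieze's (1990) idea of amplifying a weak second moment bound by concentration. Lemma 9 uses a net argument like that of Bansal and Meka (2018), followed by rounding in the style of Beck and Fiala (1981).

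### 1.5 Organization

Section 2 gives definitions and tools, and Section 3 proves the lower bounds. Section 4 constructs queries with prescribed scores, and Section 5 turns them into an algorithm. Section 6 lists open problems. Appendix A compares the two random graph models.

## 2. Threshold Systems and Query Model

### 2.1 Formal Definitions

Let $G(V,E)$ be a known graph on $n$ nodes. Let $N[v]$ be the closed neighborhood of $v$, and put $D_v=|N[v]|$. Node $v$ has an unknown threshold $\tau_v\in\{0,\dots,D_v+1\}$. We identify a **query** with the set $q\subseteq V$ of nodes in state 1, and write $\mathrm{score}(q,v)=|q\cap N[v]|$. The response reports, for each $v$, whether $\mathrm{score}(q,v)\ge\tau_v$.

Let $Q(G)$ be the least worst-case number of queries with which a deterministic adaptive algorithm finds all the thresholds. Define $Q_\theta(G)$ in the same way under the promise
$$(1-\theta)(D_v+1)/2\ \le\ \tau_v\ \le\ (1+\theta)(D_v+1)/2\qquad(v\in V).$$
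This is the range used in the experiments of Adiga et al. (2022).

Throughout, we put
$$L=\ln d,\qquad t_*=\sqrt{d/L},\qquad p=d/(n-1).$$
In all lemmas and proofs, $d$ exceeds a sufficiently large constant unless we say otherwise.

### 2.2 Classes of Networks

Let $A$ be the adjacency matrix of $G$ plus the identity, and let $J$ be the all-ones matrix.

**Definition 1** *For $d\le n$, the graph $G$ is a **$(d,\lambda)$-expander** if $d/2\le D_v\le 2d$ for all $v$ and $\|A-(d/n)J\|\le\lambda\sqrt d$ in operator norm.*

The vector of scores of $q$ is $A\mathbf 1_q$. Hence, in such a graph, for every query $q$ and every $a>0$,
$$\#\{v:\ |\mathrm{score}(q,v)-d|q|/n|\ge a\}\ \le\ \lambda^2d|q|/a^2. \tag{1}$$

**Lemma 2** *There is an absolute constant $\lambda$ such that a random network is w.h.p. a $(d,\lambda)$-expander.*

For regular graphs, this follows from Cook et al. (2018) together with Tikhomirov and Youssef (2019, Theorem A). For $G(n,p)$, it follows from Lei and Rinaldo (2015, Theorem 5.2) and the Chernoff bound.

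The next lemma, proved in Appendix A, lets us calculate in $G(n,p)$ only.

**Lemma 3** *Let $T$ be a set of $m$ nodes, where $n/d\le m\le n/10$. Let $\mathcal E$ be an event determined by the edges incident with $T$. The probability of $\mathcal E$ in the random $d$-regular graph is at most $e^{O(mL)}$ times its probability in $G(n,p)$.*

### 2.3 Probabilistic Tools

We use the following standard results. The first two can be found in Mitzenmacher and Upfal (2005).

- **Chernoff bound.** If $X$ is a sum of independent indicators and $a\ge6\,\mathbb EX$, then $\Pr(X\ge a)\le2^{-a}$.
- **Local Lemma.** Suppose each of finitely many events has probability at most $1/(4r)$, where $r\ge1$, and is mutually independent of all but at most $r$ others. Then, with positive probability, none occurs.
- **McDiarmid (1989).** Suppose $X$ is a function of $h$ independent variables and changes by at most 1 when one variable changes. Then a deviation of at least $a$ from $\mathbb EX$ in a given direction has probability at most $e^{-2a^2/h}$.
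- **Maurer (2003).** If $X=\sum_j X_j$ with independent $X_j\ge0$, then $\Pr(X\le\mathbb EX-a)\le\exp(-a^2/(2\sum_j\mathbb EX_j^2))$.

## 3. Lower Bounds Under the Adaptive Mode

In this section, an algorithm may be randomized. It must output all the thresholds correctly with probability at least $1/2$ on every allowed assignment. By averaging, it suffices to analyze deterministic algorithms on a random assignment.

**Theorem 4** *For every $\lambda$ there are $c,d_0>0$ such that, on any $(d,\lambda)$-expander with $d\ge d_0$, every algorithm needs at least $c\sqrt{d/\ln d}$ queries. This holds even if each query returns the entire trajectory that starts from it.*

**Proof:** Put $t=\lfloor t_*\rfloor$, and let $S$ be the larger side of a maximum cut. Then $|S|\ge n/2$, and each $v\in S$ has at least $(D_v-1)/2\ge t$ neighbors outside $S$. Give the nodes outside $S$ threshold 0. Give the nodes of $S$ independent uniform thresholds in $\{1,\dots,t\}$.

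After one step, all nodes outside $S$ are in state 1. From the second step onward, every node is in state 1. Thus a trajectory reveals only what its first step reveals.

Say that $q$ **touches** $v\in S$ if $\mathrm{score}(q,v)\in\{\tau_v-1,\tau_v\}$. Put $k=2tn/d$.

*Case 1: $|q|\ge k$.* Here $\mu=d|q|/n\ge2t$, and a touched node has score at most $\mu/2$. By (1), $q$ touches at most $4\lambda^2n/\mu\le2\lambda^2n/t$ nodes.

*Case 2: $|q|<k$.* The number of such queries is at most
$$(en/k)^k\le d^k=e^{2tnL/d}\le e^{2n/t}.$$
A fixed query touches the nodes independently, each with probability at most $2/t$. It therefore touches $12n/t$ or more nodes with probability at most $2^{-12n/t}$.

Consequently, except with probability $e^{-6n/t}\le e^{-6}$, every query touches at most $(2\lambda^2+12)n/t$ nodes. In that event, an algorithm making at most $t/(8\lambda^2+48)$ queries leaves at least $n/4$ nodes of $S$ untouched. Each untouched node has at least two values in $\{1,\dots,t\}$ consistent with the responses.

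Given the responses, the assignment is uniform on the product of the sets of consistent values. So the success probability is at most $e^{-6}+2^{-n/4}<1/2$. ■

**Theorem 5** *For every $\lambda$ and $0<\theta<1$ there are $c,d_0>0$ such that, on any $(d,\lambda)$-expander with $d\ge d_0$, every algorithm needs at least $c\,d^{1/3}\ln d$ one-step queries under the promise defining $Q_\theta$.*

**Proof:** Partition the integers into blocks of $w=\lfloor\sqrt d\rfloor$ consecutive values. The allowed range of each node contains at least $\theta\sqrt d/4$ blocks. Assign the nodes one at a time, each to a least loaded block $P_v$ within its range. No block receives more than $8n/(\theta\sqrt d)$ nodes. Choose $\tau_v\in P_v$ uniformly and independently.

The response of $v$ is predetermined unless its score lies in $P_v$. For any query $q$, inequality (1) shows that all but $\lambda^2nd^{-1/3}$ scores lie within $d^{2/3}$ of $d|q|/n$. That interval meets at most $3d^{1/6}$ blocks. So $q$ has at most $2^M$ possible responses, where
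$$M=(\lambda^2+24/\theta)\,nd^{-1/3}.$$
An algorithm with $r$ queries is therefore correct on at most $2^{rM}$ of the $w^n$ assignments. Success probability $1/2$ requires $rM\ge n\log_2w-1$. ■

## 4. Generating Queries with Prescribed Scores

**Overview:** Lemma 6 records what random sampling achieves, and Lemma 7 handles small sets of nodes. Both hold in any $(d,\lambda)$-expander with $\lambda=O(1)$. The other two lemmas concern random networks. Lemma 8 hits more targets than chance would, provided the targets are close together. Lemma 9 moves scores near targets that are farther apart.

### 4.1 Sampling and Small Sets

**Lemma 6** *Let $F\subseteq V$, and let $t\ge1$ be an integer. There is a random query $q\subseteq F$ with the following property. If $D=|N[v]\cap F|\ge d/4$ and $j$ is an integer with $0\le j\le\min\{t-1,D\}$, then $\Pr(\mathrm{score}(q,v)=j)\ge1/(48t)$.*

**Proof:** Put $\beta=\min\{1,8t/d\}$. Choose $x$ uniformly from $[0,\beta]$, and include each node of $F$ independently with probability $x$. Then
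$$\Pr(\mathrm{score}(q,v)=j)=\frac1\beta\int_0^\beta\binom Dj x^j(1-x)^{D-j}\,dx=\frac{\Pr(X\le\beta)}{\beta(D+1)},$$
where $X$ has the $\mathrm{Beta}(j+1,D-j+1)$ distribution. Its mean is $(j+1)/(D+2)\le4t/d$, so $\Pr(X\le\beta)\ge1/2$. Finally, $\beta(D+1)\le24t$. ■

**Lemma 7** *Suppose each $v\in U$ has an integer target $0\le j_v\le D_v/2$. There is a set of $O((1+d|U|/n)L^2)$ queries such that each $v\in U$ has score $j_v$ in one of them.*

**Proof:** Put $\kappa=2(d|U|/n+\lambda^2)$. For every $W\subseteq U$,
$$\sum_{v,w\in W}|N[v]\cap N[w]|=\|A\mathbf 1_W\|_2^2\le\frac{2d^2|W|^2}n+2\lambda^2d|W|\le\kappa d|W|.$$
Repeatedly remove a node of least total overlap with the remaining nodes, and list the nodes in reverse order of removal. Each neighborhood then has total overlap at most $\kappa d$ with the earlier ones. Color greedily with $\lceil200\kappa\rceil$ colors, so that its total overlap with earlier neighborhoods of the same color is at most $d/200$.

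The empty query handles target 0. Split the other nodes into $O(\kappa L)$ classes according to their color and the power of two $t$ with $t\le j_v<2t$. It suffices to handle one class with $O(L)$ queries.

Let $O_v$ be the part of $N[v]$ covered by neighborhoods of earlier nodes in the class, and put $W_v=N[v]\setminus O_v$. Then $|O_v|\le d/200$ and $|W_v|\ge\max\{0.49d,D_v/2\}$. Say that a set $X$ **suits** $v$ if
$$|X\cap O_v|\le j_v\le|X\cap W_v|.$$

Include each node in $X$ independently with probability $\min\{1,20t/d\}$. By Markov's inequality, the left inequality fails with probability at most $1/10$. The right inequality always holds if the sampling probability is 1. Otherwise $|X\cap W_v|$ has mean at least $9t$, and Chebyshev's inequality bounds the failure probability by $1/5$.

Each closed neighborhood meets at most $4d^2$ others. Applying the Local Lemma to $O(L)$ independent samples gives $O(L)$ sets such that every node of the class is suited by one of them.

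From each such $X$, build a query $q\subseteq X$ by processing the class in order. When a suited node $v$ is reached, its current score is at most $|X\cap O_v|\le j_v$. Add nodes of $X\cap W_v$ until the score is $j_v$. All later additions lie outside $N[v]$. ■

### 4.2 Hitting Many Nearby Targets

Before generating the graph, split $V$ into halves $V_1,V_2$. For each $i$, reserve a set $Z_i\subseteq V\setminus V_i$ of $\lfloor nd^{-0.03}\rfloor$ nodes.

**Lemma 8** *There is an absolute constant $0<c_0\le1$ such that a random network w.h.p. has the following property. Let $s,g,\gamma,h$ be positive integers with*
$$s\ge d^{0.4},\qquad \gamma s\le d^{0.95},\qquad g\gamma\le\sqrt s,\qquad nd^{-0.99}\le\gamma h\le n/10,$$
$$h\ln\frac{e\sqrt s}{g\gamma}\ \le\ c_0\,\frac{nsL}{d}. \tag{2}$$
*Let $T\subseteq V_i$ have $\gamma h$ nodes. For each $v\in T$, let $I_v\subseteq[s-2\sqrt s,s+2\sqrt s]$ consist of $g$ consecutive integers. Then some $q\subseteq Z_i$ satisfies $\mathrm{score}(q,v)\in I_v$ for at least $h/2$ nodes $v\in T$.*

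**Proof:** Fix the parameters, the set $T$ and the intervals, and work in $G(n,p)$. Split $T$ into $h$ groups of size $\gamma$. Say that a query **wins** a group if it gives some member $v$ a score in $I_v$. Put $k=\lceil s/p\rceil$ and $b=\lceil d^{0.01}\rceil$.

The set $Z_i$ contains $\lceil\gamma L^2\rceil$ disjoint blocks of $bk$ nodes, since together these need only $O(L^2nd^{-0.04})$ nodes. We first analyze one block.

*Step 1: Many nearly disjoint queries.* Let $\rho$ be a small absolute constant, chosen in Step 2. A random $k$-subset of the block meets a fixed one in more than $\rho k$ nodes with probability at most $2^kb^{-\rho k}$. Greedy selection therefore gives a family $\mathcal C$ of $k$-subsets, with pairwise intersections of size at most $\rho k$, such that
$$|\mathcal C|\ge2^{-k}b^{\rho k}\ge\exp\big(\rho nsL/(400d)\big).$$

*Step 2: Correlations.* Stirling's formula gives two uniform estimates for $p\le1/2$. Each integer within $2\sqrt s$ of $s$ has $\mathrm{Bin}(k,p)$ probability $\Omega(1/\sqrt s)$. Also, every $\mathrm{Bin}(\lceil k/2\rceil,p)$ probability is $O(1/\sqrt s)$.

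The scores of different nodes of $T$ are independent. So a fixed $q\in\mathcal C$ wins group $j$ with probability
$$\pi_j\ge1-e^{-\Omega(g\gamma/\sqrt s)}=\Omega(g\gamma/\sqrt s),$$
and $\pi_j$ does not depend on $q$.

Take distinct $q,q'\in\mathcal C$ and $v\in T$. Let $H,H'$ indicate that the respective scores of $v$ lie in $I_v$. For $S\subseteq q$, let $H_S$ be the conditional expectation of $H-\mathbb EH$ given the edges between $v$ and $S$. Given the edges to $q\cap q'$, the variables $H,H'$ are independent and identically distributed. Hence
$$\mathrm{Cov}(H,H')=\mathbb EH_{q\cap q'}^2.$$

Choose $S\subseteq q$ of size $\lfloor k/2\rfloor$. The second binomial estimate gives $\mathbb EH_S^2=O(g^2/s)$. If $q\cap q'$ is nonempty, then $S$ contains $\Omega(1/\rho)$ disjoint sets $S_1,S_2,\dots$ of size $|q\cap q'|$. The variables $H_{S_1},H_{S_2},\dots$ are projections of $H_S$ onto mutually orthogonal subspaces. By symmetry, each has second moment $\mathrm{Cov}(H,H')$. Bessel's inequality now gives
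$$0\le\mathrm{Cov}(H,H')=O(\rho g^2/s).$$
For disjoint $q,q'$ the covariance is zero.

Write $a_v=\mathbb EH$ and $c_v=\mathrm{Cov}(H,H')$. The events that $q$ and $q'$ win group $j$ have covariance
$$\prod_v\big((1-a_v)^2+c_v\big)-\prod_v(1-a_v)^2\le\sum_vc_v=O(\rho\pi_j^2),$$
where $v$ ranges over the group. Fix $\rho$ so that this is at most $\pi_j^2/16$.

*Step 3: Second moment.* Let $N$ count the members of $\mathcal C$ that win all $h$ groups. By (2), $\prod_j\pi_j\ge\exp(-O(c_0nsL/d))$. Choosing $c_0$ small relative to $\rho$ ensures $\mathbb EN\ge16$. Since the groups are independent,
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le\frac1{16}+\Big(\frac{17}{16}\Big)^h\le e^{h/8}.$$
Thus $\Pr(N>0)\ge e^{-h/8}$.

*Step 4: Amplification.* Let $X$ be the largest number of groups won by one member of $\mathcal C$. Changing the edges at one group changes $X$ by at most 1. Since $\Pr(X=h)\ge e^{-h/8}$, McDiarmid's inequality forces $\mathbb EX\ge3h/4$. A second application gives $\Pr(X<h/2)\le e^{-h/8}$.

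The blocks are independent. With $m=\gamma h$, they all fail with probability at most $e^{-mL^2/8}$.

For a given $m$, there are at most $(en/m)^m\le(ed)^m$ choices of $T$, at most $d^3$ choices of $(s,g,\gamma)$, and at most $d^m$ choices of intervals. Passing to regular graphs costs another factor $e^{O(mL)}$, by Lemma 3. So the total failure probability for this $m$ is at most $e^{-m}$. The sum over $m\ge nd^{-0.99}\ge n^{0.01}$ tends to zero. ■

### 4.3 Steering Scores Toward Distant Targets

For each $i$ and each power of two $t$ with $d^{0.92}<t<4d$, fix in advance $K=\lfloor tn/(100d)\rfloor$ disjoint pairs $\{u_j,u'_j\}$ of nodes outside $V_i\cup Z_i$. Let $Y=Y_{i,t}$ be their union.

**Lemma 9** *A random network w.h.p. has the following property for all such $i$ and $t$. Let $T\subseteq V_i$ have size $m$, where $nd^{-0.99}\le m\le nd^{-0.3}$. Suppose*
$$0<\omega\le\min\{d^{-0.3},\ (pm)^{-1/2}/1600\}\quad\text{and}\quad\delta\in[-\omega t,\omega t]^T.$$
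*Then there is a query $q\subseteq Y$ such that at least half of the nodes $v\in T$ satisfy*
$$\big|\,\mathrm{score}(q,v)-|N[v]\cap Y|/2-\delta_v\big|\le10d^{0.44}.$$

**Proof:** Let $B$ be the $m\times K$ matrix with $B_{vj}=A_{vu_j}-A_{vu'_j}$. A vector $z\in\{-1,1\}^K$ defines a query that contains $u_j$ if $z_j=1$, and $u'_j$ otherwise. Its score at $v$ is $|N[v]\cap Y|/2+(Bz)_v/2$. By Markov's inequality, it suffices to find such a $z$ with $\|Bz-2\delta\|_1\le10d^{0.44}m$.

*Step 1: A lower bound on a net.* Put $\eta=d^{-0.26}$. Call $y\in[-1,1]^T$ a grid vector if its entries are multiples of $1/\lceil d\rceil$. We claim that w.h.p., for all $t$ and $T$, every grid vector with $\|y\|_1\ge\eta m$ satisfies
$$\|B^{\mathsf T}y\|_1\ge\frac t{800}\min\{(pm)^{-1/2},\eta\}\,\|y\|_1. \tag{3}$$

In $G(n,p)$, the entries of $B$ are independent and symmetric, with variance $2p(1-p)\ge p$. Put $X_j=|(B^{\mathsf T}y)_j|$ and $\sigma^2=\mathbb EX_j^2$. Then
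$$\sigma^2\ge p\|y\|_1^2/m,\qquad \mathbb EX_j^4\le3\sigma^4+\sigma^2.$$
Hölder's inequality gives
$$\mathbb EX_j\ge\frac{\sigma^3}{(\mathbb EX_j^4)^{1/2}}\ge\frac{\min\{\sigma,\sigma^2\}}2\ge\frac p2\min\{(pm)^{-1/2},\eta\}\|y\|_1.$$

Since $Kp\ge t/200$, inequality (3) holds whenever $\sum_jX_j$ is at least half its mean. By Maurer's inequality, this fails with probability at most
$$\exp(-K\min\{1,\sigma^2\}/32)\le\exp(-md^{0.2}).$$
Here we used $K\ge md^{0.22}/200$ and $K\sigma^2\ge Kp\eta^2m\ge md^{0.4}/200$. The choices of $t,T,y$ and the use of Lemma 3 together cost a factor $e^{O(mL)}$. Summing over $m$ proves the claim.

*Step 2: A fractional solution.* By linear programming duality,
$$\min_{z\in[-1,1]^K}\|2\delta-Bz\|_1=\max_{y\in[-1,1]^T}\big(2\langle y,\delta\rangle-\|B^{\mathsf T}y\|_1\big).$$
Rounding $y$ to the grid changes the objective by at most $(2\omega t+2d)m/d\le3m$. For a grid vector with $\|y\|_1\ge\eta m$, the objective is nonpositive by (3). For any other grid vector, it is at most $2\omega t\eta m\le8d^{0.44}m$. So some $z\in[-1,1]^K$ has error at most $9d^{0.44}m$.

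*Step 3: Rounding.* Replace $z$ by an extreme point of $\{z'\in[-1,1]^K:Bz'=Bz\}$. At most $m$ coordinates now differ from $\pm1$. Let $Y_0$ be the union of the corresponding pairs. Round these coordinates independently to $\pm1$, preserving their means. The variances of the resulting changes in $(Bz)_v$ sum to at most
$$\mathbf 1_T^{\mathsf T}A\mathbf 1_{Y_0}\le2dm^2/n+\lambda m\sqrt{2d}\le3md^{0.7}.$$
By Cauchy–Schwarz, some rounding adds at most $2md^{0.35}\le md^{0.44}$ to the $\ell_1$ error. ■

## 5. Optimal Adaptive Querying on Random Networks

Throughout this section, $G$ is a random network for which the conclusions of Lemmas 2, 8 and 9 hold.

### 5.1 Progress Made by One Query

**Definition 10** *Let $t$ be a power of two. A **demand of width $g$ and scale $t$** consists of a set $U$ contained in one half $V_i$, together with integer intervals*
$$I_v=\{j_v,\dots,j_v+g-1\}\subseteq[0,D_v]\qquad(v\in U)$$
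*such that $j_v\le D_v/2$ and $t/2<j_v+g\le t$. A query **serves** $v$ if it gives $v$ a score in $I_v$.*

Put $\varphi(t)=\min\{(t/t_*)^{1/2},(t_*/t)^{1/2}\}$. The sum of $\varphi(t)$ over all powers of two is $O(1)$.

**Lemma 11** *Consider a demand with $|U|=\varepsilon n$. Some query serves at least $|U|/R$ nodes of $U$, where $R$ can be bounded as follows.*

*(a) If $t>d^{0.92}$ and $\varepsilon\ge d^{-0.68}$, then $R=O\big((\varepsilon d)^{1/3}+d^{0.3}\big)$.*

*(b) For every $t$, if $\varepsilon\ge d^{-0.51}$, then $R=O\big(t_*(\varepsilon/g)^{1/4}\varphi(t)+d^{0.46}\big)$.*

**Proof:** Lemma 6 with $F=V$ always allows
$$R=48t/g. \tag{4}$$
We may therefore assume $g\le t/4$. Then $t/4<j_v<t$, and so $t<2D_v\le4d$.

**Part (a).** We combine three queries with disjoint supports. Put $Y=Y_{i,t}$ and $F=V\setminus(Y\cup Z_i)$, and let
$$s=\lceil d^{0.9}\rceil,\qquad\omega=\min\{d^{-0.3},(\varepsilon d)^{-1/3}/200\}.$$

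Discard the nodes with $|N[v]\cap Y|>t/20$ or $|N[v]\cap Z_i|>d/10$. By (1), there are $O(n/t)$ of them, so at least half of $U$ remains. For each remaining node, $|N[v]\cap F|\ge D_v/2$, and the integer
$$b_v=j_v-s-\lfloor|N[v]\cap Y|/2\rfloor$$
lies between $t/5$ and $j_v$.

The random query of Lemma 6 gives each remaining node a score in $[b_v-\omega t,b_v]$ with probability at least $\omega/48$. Hence some $q_0\subseteq F$ does so for a set $T$ of $m=\lfloor\omega\varepsilon n/100\rfloor$ nodes. Our choices give
$$2nd^{-0.99}\le m\le nd^{-0.3},\qquad \omega^2pm\le\omega^3\varepsilon d\le1600^{-2}.$$

Apply Lemma 9 with $\delta_v=b_v-\mathrm{score}(q_0,v)$ to obtain $q_1\subseteq Y$. For $\lceil m/2\rceil$ nodes of $T$, the residual target $j_v-\mathrm{score}(q_0\cup q_1,v)$ is within $10d^{0.44}+1\le\sqrt s$ of $s$.

Now apply Lemma 8 to these residual targets, with intervals and groups of size 1 and $h=\lceil m/2\rceil$. Condition (2) holds because $h\le nd^{-0.3}$ and $s/d\ge d^{-0.1}$. We obtain $q_2\subseteq Z_i$ such that $q_0\cup q_1\cup q_2$ serves at least $m/4$ nodes. Thus $R=O(1/\omega)$.

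**Part (b).** By (4) and Part (a), we may assume $gd^{0.45}<t\le d^{0.92}$. Cover $[t/4,t]$ by at most $2\sqrt t$ intervals of length $\sqrt t/2$. One of them contains $j_v$ for a set $U'$ of at least $|U|/(2\sqrt t)$ nodes. Let $s=\min_{v\in U'}j_v$. Then $t/4<s\le t$, and $j_v\in[s,s+\sqrt s]$ for all $v\in U'$. In particular, $s\ge d^{0.4}$.

*Case 1: $t>d^{0.6}$.* Take $h=\lfloor|U|d^{-0.46}/2\rfloor\ge nd^{-0.99}$ nodes of $U'$. Apply Lemma 8 with the intervals $\{j_v\}$ and groups of size 1. Condition (2) holds because $h\le nd^{-0.46}$ and $s/d\ge d^{-0.4}/4$. This gives $R=O(d^{0.46})$.

*Case 2: $t\le d^{0.6}$.* Here $g\le d^{-0.15}\sqrt t$. Put $\xi=\varepsilon g(t_*/t)^2$ and $C=4/c_0$. We show that one can take
$$R=O\big((t/g)\min\{1,\xi^{3/4}\}+\sqrt t\big). \tag{5}$$
If $C\xi^{3/4}\ge1/4$, this follows from (4). Otherwise, put
$$\gamma=\big\lceil C\xi^{3/4}\sqrt t/g\big\rceil,\qquad h=\big\lfloor|U|/(2\gamma\sqrt t)\big\rfloor.$$
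We check the hypotheses of Lemma 8 for a set of $\gamma h$ nodes of $U'$.

First, $g\gamma\le\sqrt t/4+g\le\sqrt s$. So the intervals lie in $[s,s+2\sqrt s]$, and $\gamma s\le d^{0.9}$.

Second, the definitions give
$$|U|g/t=\xi\,ntL/d. \tag{6}$$
Since $\xi\ge1/d$ and $t\ge d^{0.45}$, this quantity exceeds $4C\xi^{3/4}$. Also $|U|/\sqrt t\ge nd^{-0.81}\ge4$. Together these give $\gamma\le|U|/(2\sqrt t)$. Hence $h\ge1$, and
$$nd^{-0.99}\le|U|/(4\sqrt t)\le\gamma h\le n/10.$$

Third, $\xi^{1/4}\ln(e/\xi)\le2$ for $\xi\le1$. Using (6),
$$h\ln\frac{e\sqrt s}{g\gamma}\le\frac{\xi^{1/4}ntL}{2Cd}\ln\frac e\xi\le\frac{ntL}{Cd}\le c_0\frac{nsL}d.$$

Lemma 8 now gives a query serving at least $h/2\ge|U|/(8\gamma\sqrt t)$ nodes. This proves (5).

Finally, $\min\{1,\xi^{3/4}\}\le\min\{\xi^{1/4},\xi^{3/4}\}$, and
$$\frac tg\,\xi^{1/4}=t_*\Big(\frac t{t_*}\Big)^{1/2}\frac{\varepsilon^{1/4}}{g^{3/4}},\qquad
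\frac tg\,\xi^{3/4}=t_*\Big(\frac{t_*}t\Big)^{1/2}\frac{\varepsilon^{3/4}}{g^{1/4}}.$$
The smaller of these is at most $t_*(\varepsilon/g)^{1/4}\varphi(t)$, as required. ■

### 5.2 The Algorithm

The algorithm runs approximate binary searches at all nodes. It maintains an interval $[\alpha_v,\beta_v]$ of candidate thresholds for each node, and a common bound $\ell\ge\beta_v-\alpha_v$.

Suppose $r=\beta_v-\alpha_v>3\ell/4$, and put $f=\lfloor3\ell/4\rfloor\le r-1$. Observing $v$ at score $\alpha_v+j$, where $0\le j<r$, leaves an interval of length $j$ or $r-1-j$. Both lengths are at most $f$ when $r-1-f\le j\le f$. There are $2f+2-r>\ell/2$ such values of $j$, which justifies Step 2(a) below.

**Algorithm 1: Inferring thresholds, with cutoff $\varepsilon_0$**

1. Initialize each candidate interval to the allowed integer range, and set $\ell=2d+1$.
2. While $\ell\ge1$, carry out the following round.
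   - (a) Put $g=\lceil\ell/2\rceil$. For each node with $\beta_v-\alpha_v>3\ell/4$, choose an interval $I_v$ of $g$ scores, any of which reduces this length to at most $3\ell/4$.
   - (b) If $\min I_v>D_v/2$, mark $v$ as reflected and replace $I_v$ by $D_v-I_v$. Group the nodes into demands by reflection status, half $V_i$ and scale $t$.
   - (c) For each demand, repeatedly choose a query serving the most remaining nodes, and remove those nodes. Stop when at most $\varepsilon_0n$ remain, and serve them using Lemma 7.
   - (d) Complement the queries chosen for reflected demands. Submit all queries of the round as one batch, update the intervals, and replace $\ell$ by $3\ell/4$.

Complementing a query changes a score $j$ into $D_v-j$, so every length is at most $3\ell/4$ at the end of the round. After $O(L)$ rounds, all thresholds are known.

### 5.3 Tight Bounds

**Theorem 12** *For a random network $G$, w.h.p.*
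$$Q(G)=\Theta\big(\sqrt{d/\log d}\big),$$
*with absolute implied constants. The upper bound is achieved with $O(\log d)$ batches.*

**Proof:** For bounded $d$, the graph is regular and $1\le Q(G)\le d^2+2$, by Theorem 10 of Adiga et al. (2022). For large $d$, the lower bound follows from Lemma 2 and Theorem 4.

For the upper bound, run Algorithm 1 with $\varepsilon_0=d^{-0.51}$. Suppose a demand has between $\varepsilon n/2$ and $\varepsilon n$ nodes left. Each query chosen greedily removes at least $\varepsilon n/(2R)$ of them, where $R$ is the bound of Lemma 11(b) at $\varepsilon$. So this range accounts for $O(R)$ queries.

Sum over $\varepsilon=1,1/2,1/4,\dots$ down to the cutoff, and add the cost of Lemma 7. One demand costs
$$O\big(t_*g^{-1/4}\varphi(t)+d^{0.49}L^2\big).$$
There are at most four demands at each of $O(L)$ scales, and $\sum_t\varphi(t)=O(1)$. A round therefore costs $O(t_*g^{-1/4}+d^{0.49}L^3)$.

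Since $g\ge\ell/2$ and $\ell\ge1$ decreases geometrically, the sum of $g^{-1/4}$ over all rounds is $O(1)$. The total is $O(t_*+d^{0.49}L^4)=O(t_*)$. ■

Taking $p=1/2$ shows that $Q(G)=\Theta(\sqrt{n/\log n})$ for all but an $o(1)$ fraction of the graphs on $n$ labeled nodes.

**Theorem 13** *For every $0<\theta<1$ there is a $d_0$ such that, for a random network $G$ with $d\ge d_0$, w.h.p.*
$$Q_\theta(G)=\Theta\big(d^{1/3}\log d\big).$$
*The implied constants depend only on $\theta$.*

**Proof:** The lower bound follows from Lemma 2 and Theorem 5. For the upper bound, run Algorithm 1 with $\varepsilon_0=d^{-0.68}$. Every requested score, reflected or not, is at least $(1-\theta)d/4$. So each round has $O_\theta(1)$ demands, all of scale greater than $d^{0.92}$.

Sum Lemma 11(a) over dyadic values of $\varepsilon$, as in the previous proof, and apply Lemma 7. Each demand costs
$$O(d^{1/3}+d^{0.3}L+d^{0.32}L^2)=O(d^{1/3})$$
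queries. There are $O(L)$ rounds. ■

## 6. Directions for Future Work

Lemma 8 is an existence statement, and it is open whether a polynomial-time algorithm can attain our bounds. Our constants are also far too large to predict query counts on networks of experimental size. Two density ranges are not covered: Erdős–Rényi graphs of expected degree below $20\ln n$, and densities above $1/2$, where the optimum must eventually rise to the value $n+1$ of the clique. Finally, our results do not determine the optimal size of complete query sets in the batch mode.

## Appendix A. Comparing the Two Random Graph Models

We use the enumeration theorem of Liebenau and Wormald (2017, Equation (1.1) and Corollary 1.5), which completes earlier work of McKay and Wormald. We need the following special case.

Let $d_1,\dots,d_\nu$ be integers with even sum that differ by at most 1. Let their mean be $a\ge1$, and suppose $\mu=a/(\nu-1)\le0.6$. For large $\nu$, the number of graphs with this degree sequence is
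$$\Theta(1)\,\big(\mu^\mu(1-\mu)^{1-\mu}\big)^{\binom\nu2}\prod_{j=1}^\nu\binom{\nu-1}{d_j}.$$
Multiply by the probability of each such graph and apply Stirling's formula. The probability that $G(\nu,\mu)$ has this degree sequence is
$$\Theta(1)\prod_{j=1}^\nu\Pr\big(\mathrm{Bin}(\nu-1,\mu)=d_j\big)=\big(2\pi a(1-\mu)\big)^{-\nu/2}e^{\pm O(\nu/a)}. \tag{7}$$

**Proof of Lemma 3.** Let $\mathcal R$ be the event that $G(n,p)$ is $d$-regular. Conditioning on $\mathcal R$ gives the uniform regular graph. It therefore suffices to show that
$$\Pr(\mathcal R\mid H)\le e^{O(mL)}\Pr(\mathcal R)$$
for every specification $H$ of the edges incident with $T$.

We may assume that $H$ is compatible with $\mathcal R$. Then $\mathcal R$ prescribes the degree sequence of the graph on the other $\nu=n-m$ nodes. Between $md/2$ and $md$ edges meet $T$. So this sequence has mean $a=d(1\pm O(m/n))$ and density $\mu=a/(\nu-1)=p(1\pm O(m/n))$. Since $m\le n/10$, we also have $8d/9\le a\le d$ and $\mu\le0.6$.

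Replacing the edge probability $p$ by $\mu$ cannot decrease the probability of the sequence. Nor can balancing the sequence. To see this, suppose nodes $x,y$ have degrees $d_x\ge d_y+2$. Fix the set of $r$ other nodes adjacent to exactly one of $x,y$, and fix all edges except those between this set and $\{x,y\}$. If $r_1$ of these nodes are joined to $x$, then $r_1\ge r/2+1$, and so $\binom r{r_1-1}\ge\binom r{r_1}$. Thus moving one unit of degree from $x$ to $y$ does not decrease the number of graphs.

We may now apply (7) to both probabilities:
$$\frac{\Pr(\mathcal R\mid H)}{\Pr(\mathcal R)}\le\frac{(2\pi d(1-p))^{n/2}}{(2\pi a(1-\mu))^{(n-m)/2}}\,e^{O(n/d)}\le(2\pi d)^{m/2}e^{O(m+n/d)}.$$
Since $m\ge n/d$, this is $e^{O(mL)}$. ■
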